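\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}_n}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bc}{\overline{\mathcal{B}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tP}{\widetilde{P}}
\allowdisplaybreaks

\begin{document}

\title{Exact Error Exponents for Distributed Hypothesis Testing with a Large Uncertain Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers Distributed Hypothesis Testing (DHT) for synchronism identification. A source $\X$ is described at rate $R$ to a decoder that observes $\Y$. Under the alternative hypothesis, $\Y$ lags behind $\X$ by an unknown delay, sublinear in the blocklength. For memoryless finite-alphabet pairs with a full-support alternative, we determine the optimal Type-II error exponent when the delay ranges over a window whose width tends to infinity but is negligible compared with the delay itself. The formula involves only single-letter test channels, which the encoder applies cyclically. For any other delay set that contains growing windows, the formula is tight within a factor of two in rate. For stationary Gaussian sources with continuous nondegenerate spectra and common marginals, the optimal exponent is a water-filling integral whenever the number of delays and the smallest delay both tend to infinity. Both exact results come with a strong converse, and neither requires binning. The converses rely on a coupling that generates the two sequences in opposite orders.
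\end{abstract}

\section{Introduction}
A server often has to decide whether a remote signal is aligned in time with its own, although it only receives a compressed version of that signal. This is a problem of distributed hypothesis testing (DHT), in the sense of~\cite{AC,Han}. An encoder describes $\X$ at rate $R$, and a decoder that knows $\Y$ chooses between $H_0$ and $H_1$. The figure of merit is the exponent of the Type-II error under a constraint on the Type-I error.

For i.i.d. sources, achievable exponents come from quantization~\cite{AC,Han} and from binning~\cite{SHA,KW}. The known single-letter solutions rest on an independence structure in one of the hypotheses. They cover testing against independence~\cite{AC}, against conditional independence~\cite{RW}, and recently against dependence (see~\cite{WW} and the concurrent work cited there). For sources with memory, Salihou Adamou, Dupraz, and Matsumoto~\cite{SDM} derived an achievable exponent by information-spectrum methods. They specialized it to stationary Gaussian sources and proposed synchronism identification in spread spectrum detectors as an application. They gave no converse. Unknown delays also appear in~\cite{WL}, which analyzes a specific scheme for detecting a common signal.

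However, a loss of synchronism does not make two signals independent. They stay correlated at another lag, and a good test can exploit this. We therefore study a model in which the pair has one joint law under $H_0$, and a second joint law followed by an unknown delay under $H_1$. Synchronism identification is the case where the two laws are equal. No independence or conditional independence is imposed on either law.

In this paper, the delays are $o(n)$, where $n$ is the blocklength. We find the optimal exponent, at every positive rate and every Type-I level, in two settings. The first is that of memoryless finite-alphabet pairs with a full-support alternative, when the delay lies in a growing window of vanishing relative width. The second is that of regular stationary Gaussian pairs with common marginals, when there is a growing number of delays, all tending to infinity. For white Gaussian pairs and for weakly correlated symmetric binary pairs, we also solve the case where every delay up to a growing bound is possible. We do not solve the general problem with a single known delay.

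The main tool in the converses is a coupling that generates $\X$ in one order and $\Y$ in the opposite order. Its idea comes from the time-reversal coupling of Courtade, Fathi, and Mikulincer~\cite{CFM}. The closest argument in DHT is that of Wu and Watanabe~\cite{WW}, who also bound the exponent by the cost of a sequentially built coupling. In general, their upper bound has the rate constraint $I(U;X|Y)\le R$, whereas quantization needs $I(U;X)\le R$. Here, the opposite orders and an average over the delay produce two independent auxiliary variables, which quantization can realize. The strong converses use the change-of-measure method of~\cite{TW}.

Section~\ref{sec:problem} introduces the model, and Section~\ref{sec:main} states the two theorems. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:examples} works out examples.

\section{Problem statement}\label{sec:problem}
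Logarithms are natural, and $\llbracket i,j\rrbracket=\{i,\dots,j\}$. Bold letters denote sequences of length $n$.

\subsection{Sources with an uncertain delay}
Let $(X_t,Y_t)_{t\in\mathbb{Z}}$ and $(\overline X_t,\overline Y_t)_{t\in\mathbb{Z}}$ be two stationary pairs of processes. Let $\T$ be a nonempty set of positive integers. We assume throughout that $\max\T=o(n)$. The hypotheses are
\begin{align}
H_0&:(\X,\Y)\sim (X_t,Y_t)_{t=1}^n,\\
H_1&:(\X,\Y)\sim (\overline X_t,\overline Y_{t-\tau})_{t=1}^n\ \text{ for some }\tau\in\T .
\end{align}
These laws are denoted by $P_n$ and $Q_{n,\tau}$. We consider two models.

\textit{Finite model:} The two pairs are i.i.d. on finite alphabets, with laws $P_{XY}$ and $Q_{XY}$. Both $P_X$ and $Q_{XY}$ have full support.

\textit{Gaussian model:} The two pairs are real, centered, and jointly Gaussian. They have the same marginal spectral densities $S_X,S_Y$, which are continuous and positive. Their cross-spectral densities are $a\sqrt{S_XS_Y}$ and $b\sqrt{S_XS_Y}$. The coherences $a(\omega),b(\omega)$ are complex continuous functions on the circle, of modulus less than one.

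\subsection{Distributed Hypothesis Testing}
\begin{Definition}
A code of rate $R$ consists of an encoder $f$ with at most $e^{nR}$ values and of sets $\mathcal{A}_m$. The decoder accepts $H_0$ if $\Y\in\mathcal{A}_{f(\X)}$. The error probabilities are
\begin{equation*}
\alpha_n=P_n(\Y\notin\mathcal{A}_{f(\X)}),\quad
\beta_n=\max_{\tau\in\T}Q_{n,\tau}(\Y\in\mathcal{A}_{f(\X)}).
\end{equation*}
\end{Definition}
\begin{Definition}
For $R>0$ and $\epsilon\in(0,1)$, let $\beta_n^*$ be the infimum of $\beta_n$ over the codes of rate $R$ with $\alpha_n\le\epsilon$. The optimal exponent $\theta_\epsilon(R)$ is the limit of $-\frac1n\log\beta_n^*$. Every statement about $\theta_\epsilon(R)$ below applies to both the lower and the upper limit.
\end{Definition}

Drawing $\tau$ uniformly from $\T$ changes $\beta_n$ by a factor of at most $n$. Hence $H_1$ may equally be viewed as one general source in the sense of~\cite{SDM}.

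\section{Main results: Error exponents}\label{sec:main}
\subsection{Definitions}
In the finite model, for laws $p$ of $X$ and $q$ of $Y$, let
\begin{equation}
c(p,q)=\min_{\pi:\,\pi_X=p,\ \pi_Y=q}D(\pi\|p\,Q_{Y|X}).
\end{equation}
Then $\bar c(p,q)=c(p,q)+D(p\|Q_X)$ is the minimum of $D(\pi\|Q_{XY})$ over the same couplings. Both functions are jointly convex. They are also continuous, because the set of couplings depends continuously on $(p,q)$ and $Q_{XY}>0$.

A test channel is a finite-valued variable $U$ such that $U\to X\to Y$, with $(X,Y)\sim P_{XY}$. For two test channels, set
\begin{align}
K(U,U')={}&D(P_X\|Q_X)\notag\\
&+\sum_{u,u'}P_U(u)P_{U'}(u')\,c(P_{X|u},P_{Y|u'}).
\end{align}
With the convention $U_{J+1}=U_1$, define
\begin{align}
\Theta(R)&=\sup\frac1J\sum_{j=1}^JK(U_j,U_{j+1}),\label{Theta}\\
\Theta_0(R)&=\sup\frac1J\sum_{j=1}^JK(U_j,U_j).
\end{align}
The suprema are over all $J\ge1$ and all lists of test channels with $\frac1J\sum_jI(U_j;X)\le R$. Both functions are bounded and nondecreasing. Concatenating many repetitions of two lists shows that they are concave, hence continuous for $R>0$.

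In the Gaussian model, let $g=|b|/(1-|b|^2)$ and
\begin{align}
\varphi(z)&=\max_{0\le\rho<1}\left[z\rho+\tfrac12\log(1-\rho^2)\right],\quad z\ge0,\label{phi}\\
\ell(\omega,r)&=-\tfrac12\log\left(1-|a(\omega)|^2+|a(\omega)|^2e^{-2r}\right),\\
F(\omega,r)&=\ell(\omega,r)+\varphi(g(\omega))-\varphi\big(g(\omega)e^{-r-\ell(\omega,r)}\big).
\end{align}
The maximizer in \eqref{phi} solves $\rho/(1-\rho^2)=z$. Finally, let
\begin{equation}
\Theta_G(R)=\sup\frac1\pi\int_0^\pi F(\omega,r(\omega))\,d\omega,\label{ThetaG}
\end{equation}
where the supremum is over $r\ge0$ with $\frac1\pi\int_0^\pi r(\omega)d\omega\le R$.

\subsection{Optimal error exponent for finite alphabets}
\begin{theorem}\label{th1}
Consider the finite model, and assume that $\T$ contains $L_n\to\infty$ consecutive integers. For all $R>0$ and $\epsilon\in(0,1)$,
\begin{equation}
\Theta(R/2)\le\Theta_0(R)\le\theta_\epsilon(R)\le\Theta(R).\label{sandwich}
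\end{equation}
If in addition $\max\T/\min\T\to1$, then
\begin{equation}
\theta_\epsilon(R)=\Theta(R).\label{exact}
\end{equation}
\end{theorem}

For instance, \eqref{exact} holds for $\T=\llbracket T_n,T_n+L_n\rrbracket$ with $1\ll L_n\ll T_n\ll n$. The optimal encoder moves to the next test channel every $T_n$ symbols. Under $H_1$, a block described by $U_j$ is then correlated with a block of $\Y$ that the decoder predicts from $U_{j+1}$. Section~\ref{sec:binary} shows that this can be strictly better than ordinary time sharing, which gives $\Theta_0$.

Formula \eqref{Theta} can be evaluated to any accuracy. Fix $J\ge2$, take all the runs of $J$ consecutive entries of a cyclic list, and close each of them into a cycle. On average, this keeps the rate and loses at most $(\max c)/J$. The concave envelope of the optimum for this fixed $J$ is thus within $(\max c)/J$ of $\Theta$. The objective is linear in the posterior law of each $U_j$ separately, so the support lemma~\cite{CK} gives $|\mathcal{U}_j|\le|\mathcal{X}|+1$.

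\subsection{Optimal error exponent for Gaussian sources}
\begin{theorem}\label{th2}
Consider the Gaussian model with $|\T|\to\infty$. Assume that $\min\T\to\infty$, or that $a$ and $b$ are constant. For all $R>0$ and $\epsilon\in(0,1)$,
\begin{equation}
\theta_\epsilon(R)=\Theta_G(R).
\end{equation}
\end{theorem}

Here the delays need not be consecutive or close to one another. The function $F$ is concave in $r$, with slope $(|a|^2+|b|^2)/(1-|b|^2)$ at $r=0$. Hence \eqref{ThetaG} is a water-filling problem: the rate goes to the frequencies at which this slope exceeds a threshold.

\section{Proof of Theorem~\ref{th1}}\label{sec:proof1}
We begin with two lemmas that serve for both theorems. The first is the covering lemma of~\cite{IM}. We include a proof that is also valid for real alphabets.

\begin{lemma}\label{cover}
Let $\U\to\X\to\Y$, let $\imath$ be the information density of $(\U,\X)$, and assume that $\imath/n\to\bar r$ in probability. Let $\mathcal{E}_n$ be sets with $\mathbb{P}((\U,\X,\Y)\in\mathcal{E}_n)\to0$. For every $\eta>0$, there are maps $f$ with at most $e^{n(\bar r+\eta)}$ values such that $\mathbb{P}((f(\X),\X,\Y)\in\mathcal{E}_n)\to0$.
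\end{lemma}
\begin{IEEEproof}
Call $(\uu,\x)$ good if $\mathbb{P}(\mathcal{E}_n|\uu,\x)\le\mathbb{P}(\mathcal{E}_n)^{1/2}$ and $\imath\le n(\bar r+\eta/2)$. The pair $(\U,\X)$ is good with probability tending to one. If $\mathbb{P}(\text{good}|\x)\ge\frac12$, an independent sample of $P_\U$ is good for $\x$ with probability at least $\frac12e^{-n(\bar r+\eta/2)}$. Hence some list of $\lfloor e^{n(\bar r+\eta)}\rfloor$ samples contains a good one for $\X$ with probability tending to one. Let $f$ select the first such sample.
\end{IEEEproof}

The second lemma can be read as a wiring of no-signalling boxes~\cite{BG} that two parties use in opposite orders. Densities are taken with respect to counting or Lebesgue measure.

\begin{lemma}\label{coupling}
Factor two probability densities as $\mu(\x)=\prod_t\mu_t(x_t|x_{<t})$ and $\mu'(\y)=\prod_t\mu'_t(y_t|y_{>t})$. Let $\pi_t(x_t,y_t|x_{<t},y_{>t})$ be densities with marginals $\mu_t$ and $\mu'_t$. Then $\Pi=\prod_t\pi_t$ is a coupling of $\mu$ and $\mu'$. Under $\Pi$, the vectors $X_{<t}$ and $Y_{>t}$ are independent, and the law of $(X_t,Y_t)$ given these vectors is $\pi_t$.
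\end{lemma}
\begin{IEEEproof}
The variable $y_1$ occurs only in $\pi_1$, and integrating it turns $\pi_1$ into $\mu_1$. Then $y_2$ occurs only in $\pi_2$, and so on. This gives the marginal $\mu$. Integrating $x_n,x_{n-1},\dots$ gives $\mu'$ in the same way. Integrating only $y_1,\dots,y_{t-1}$ and $x_n,\dots,x_{t+1}$ leaves $\mu(x_{<t})\,\pi_t\,\mu'(y_{>t})$.
\end{IEEEproof}

In the rest of this section, time indices are taken modulo $n$. Since $Q_{XY}>0$ and $\tau=o(n)$, we have, uniformly in $(\x,\y,\tau)$,
\begin{equation}
Q_{n,\tau}(\x,\y)=e^{o(n)}\prod_{t\in\mathbb{Z}_n}Q_{XY}(x_t,y_{t+\tau}).\label{cyclic}
\end{equation}

\subsection{Coding scheme}
Fix test channels $U_1,\dots,U_J$ with disjoint alphabets and mean rate $\bar r<R$, and let $0<\eta<R-\bar r$. A schedule assigns an index $j(t)$ to each time $t$. We use schedules for which the empirical law of $(j(t),j(t+\tau))$ converges to a law $w$, uniformly in $\tau\in\T$.
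\begin{itemize}
\item The schedule $j(t)=\lceil Jt/n\rceil$ always qualifies, with $w$ uniform on the pairs $(j,j)$.
\item If $\max\T/\min\T\to1$, so does $j(t)=\lceil t/\min\T\rceil$ modulo $J$, with $w$ uniform on the pairs $(j,j+1)$.
\end{itemize}
For $u\in\mathcal{U}_j$ and $u'\in\mathcal{U}_{j'}$, put $\lambda(u,u')=w(j,j')P_{U_j}(u)P_{U_{j'}}(u')$.

\textit{Encoder:} The encoder selects a codeword $\uu$ by the map specified below. It checks that, for every $\tau\in\T$, the type of $(u_t,u_{t+\tau},x_t)_t$ is within $\eta$ of $\lambda(u,u')P_{X|u}(x)$. If so, it sends the index of $\uu$. If not, it sends a rejection message.

\textit{Decoder:} The decoder accepts $H_0$ if it receives an index and if, for every $\tau\in\T$, the type of $(u_t,u_{t+\tau},y_{t+\tau})_t$ is within $\eta$ of $\lambda(u,u')P_{Y|u'}(y)$.

\subsection{Error probability analysis}
\textit{Type-I error:} Generate $\U$ by passing each $X_t$ independently through test channel $j(t)$. Since $\tau\ne0$ modulo $n$, the expected types converge to the prescribed laws. By McDiarmid's inequality, each of the $O(n)$ checks fails with uniformly exponentially small probability. Lemma~\ref{cover} then provides a map with at most $e^{n(\bar r+\eta)}$ codewords for which $\alpha_n\to0$.

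\textit{Type-II error:} Fix $\uu$ and $\tau$. By \eqref{cyclic} and the method of types, the pairs $(\x,\y)$ for which $(u_t,u_{t+\tau},x_t,y_{t+\tau})_t$ has type $\pi$ have total probability at most
\[
\exp\{-nD(\pi_{XY|UU'}\|Q_{XY}|\pi_{UU'})+o(n)\}.
\]
By compactness, the minimum of this divergence over the laws that pass both checks converges, as $\eta\to0$, to
\[
\sum_{u,u'}\lambda(u,u')\,\bar c(P_{X|u},P_{Y|u'})=\bar r+\sum_{j,j'}w(j,j')K(U_j,U_{j'}).
\]
We sum over the polynomially many types and over the codewords, which cancels the term $\bar r$. By continuity in $R$, the first schedule achieves $\Theta_0(R)$ and the second achieves $\Theta(R)$.

To obtain the first inequality of \eqref{sandwich}, let $U_j^*=(U_j,U_{j+1})$, with components independent given $X$. This at most doubles the mean rate, and $K(U_j^*,U_j^*)\ge K(U_j,U_{j+1})$ by convexity of $c$.

\subsection{Converse}
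\textit{Change of measure:} This step applies to both models. Take any code with $\alpha_n\le\epsilon$, and let $\tP$ be $P_n$ conditioned on acceptance. Then
\begin{equation}
\tP\le P_n/(1-\epsilon),\quad D(\tP\|P_n)\le\kappa:=-\log(1-\epsilon).\label{tilt}
\end{equation}
From now on, $(\X,\Y)\sim\tP$ and $M=f(\X)$. Any coupling $\Pi_m$ of $\tP_{\X|m}$ and $\tP_{\Y|m}$ is concentrated on $f^{-1}(m)\times\mathcal{A}_m$. By data processing, this rectangle has $Q_{n,\tau}$-probability at least $e^{-D(\Pi_m\|Q_{n,\tau})}$. Summing over $m$ and applying Jensen's inequality gives, for every $\tau\in\T$,
\begin{equation}
-\log\beta_n\le\E D(\Pi_M\|Q_{n,\tau})-H(M).\label{basic}
\end{equation}
The couplings may depend on $\tau$. All the error terms below are uniform in the code and in $\tau$.

\textit{Auxiliary variables:} Let $Z_t=(X_t,Y_t)$. For $\B\subset\mathbb{Z}_n\setminus\{0\}$, let $p_{t,\B}$ and $q_{t,\B}$ be the conditional laws of $X_t$ and of $Y_t$ given $(M,Z_{t+\B})$. Order $\mathbb{Z}_n$ uniformly at random. The predecessors of $t$ form a set $t+\B$, and its successors form the set $t+\Bc$, where $\Bc$ is the complement of $\B$ in $\mathbb{Z}_n\setminus\{0\}$. The law of $\B$ does not depend on $t$, and $\Bc$ has the same law as $\B$.

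Let $t$ be uniform, and write $pW$ for the output law of $W=P_{Y|X}$ with input law $p$. We claim that
\begin{align}
n\,\E D(p_{t,\B}\|P_X)&\le H(M)+\kappa,\label{rate}\\
n\,\E D(q_{t,\B}\|p_{t,\B}W)&\le\kappa.\label{markov}
\end{align}
For \eqref{rate}, expand $\E D(\tP_{\Z|M}\|P_n)=H(M)+D(\tP\|P_n)$ by the chain rule along the order, and keep only the $X$-marginal in each term. For \eqref{markov}, expand $\E D(\tP_{\Y|\X}\|W^n)\le\kappa$ in the same way. Then use the convexity of the divergence and the fact that $(M,Z_{t+\B})$ is a function of $(\X,Y_{t+\B})$.

\textit{Coupling:} Fix $m$, $\tau$, and the order. Apply Lemma~\ref{coupling}, along this order, to the laws of $(X_t)_t$ and $(Y_{t+\tau})_t$ given $m$. Choose each $\pi_t$ to attain $\bar c$. The divergence of $\Pi_m$ from the product in \eqref{cyclic} is then
\[
\sum_t\E\,\bar c\big(\tP_{X_t|m,X_{t+\B}},\ \tP_{Y_{t+\tau}|m,Y_{t+\tau+\Bc}}\big),
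\]
where $\B$ is determined by $t$ and the order, and where the two arguments of $\bar c$ are independent. By convexity, conditioning each argument on $Z$ instead of $X$ or $Y$ can only increase this sum. Averaging \eqref{basic} over the order gives
\[
-\log\beta_n\le n\,\E\,\bar c(p_{t,\B},q'_{t+\tau,\Bc})-H(M)+o(n).
\]
The prime denotes evaluation on a copy $\Z'$ of $\Z$ that is conditionally independent of $\Z$ given $M$.

By \eqref{tilt} and the law of large numbers in $L^1$,
\[
\E D(p_{t,\B}\|Q_X)=\E D(p_{t,\B}\|P_X)+D(P_X\|Q_X)+o(1).
\]
Hence \eqref{rate} cancels the term $H(M)$. By \eqref{markov}, Pinsker's inequality, and the uniform continuity of $c$, we may also replace $q'$ by $p'W$. We obtain
\begin{align}
-\tfrac1n\log\beta_n\le{}&D(P_X\|Q_X)\notag\\
&+\E\,c(p_{t,\B},p'_{t+\tau,\Bc}W)+o(1).\label{onedelay}
\end{align}

\textit{Average over the delay:} Choose $T$ and $L\to\infty$ such that $\llbracket T-L,T+L\rrbracket\subset\T$. Let $s$ be uniform on $\mathbb{Z}_n$ and let $i,i'$ be uniform on $\llbracket1,L\rrbracket$, all independent. Set
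\[
t=s+i,\qquad \tau=T+i'-i.
\]
Then $t$ is uniform and independent of $\tau$, so \eqref{onedelay} holds for this random delay.

Define $\sigma=(M,s,\B)$ and $\sigma^+=(M,s+T,\Bc)$, and let $\nu_\sigma$ be the law of $p_{s+i,\B}$ given $\sigma$. Given $\sigma$, the variable $p_{t,\B}$ depends only on $(i,\Z)$, while $p'_{t+\tau,\Bc}$ depends only on $(i',\Z')$. These two variables are therefore independent, with laws $\nu_\sigma$ and $\nu_{\sigma^+}$.

\textit{Identification of the test channels:} The mean $\bar p_\sigma$ of $\nu_\sigma$ is the conditional expectation, given $M$, of the type of $X_{s+1},\dots,X_{s+L}$. Let
\[
\eta_\sigma=\min\big\{1,\ \|\bar p_\sigma-P_X\|_\infty/\min_xP_X(x)\big\}.
\]
By \eqref{tilt}, $\E\eta_\sigma=O(L^{-1/2})$. Since $(1-\eta_\sigma)\bar p_\sigma\le P_X$, we can add one atom of mass $\eta_\sigma$ to $(1-\eta_\sigma)\nu_\sigma$ so as to obtain a law of mean exactly $P_X$. This is the law of the posterior $P_{X|U_\sigma}$ of some test channel $U_\sigma$. As $c$ and $D(\cdot\|P_X)$ are bounded, \eqref{rate} and \eqref{onedelay} give
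\begin{align*}
\E I(U_\sigma;X)&\le R+o(1),\\
-\tfrac1n\log\beta_n&\le\E K(U_\sigma,U_{\sigma^+})+o(1).
\end{align*}
The map $\sigma\mapsto\sigma^+$ is a permutation of a finite set, and it preserves the law of $\sigma$. This law is thus a mixture of uniform laws on the cycles of the permutation. Each cycle is a list as in \eqref{Theta}. By concavity, $\E K(U_\sigma,U_{\sigma^+})\le\Theta(R+o(1))$, which proves Theorem~\ref{th1}.

\section{Proof of Theorem~\ref{th2}}\label{sec:proof2}
Let $h_0=\frac12\log2\pi e$. We need two more lemmas. The first is a scalar coupling form of the Blaschke--Santal\'o-type inequalities of~\cite{Fathi,NT,CFL}, for which we give a direct proof.

\begin{lemma}\label{copula}
Let $p,q$ be densities on $\mathbb{R}$ with finite variances and entropies. Their coupling by the Gaussian copula of correlation $\rho\in[0,1)$ has mutual information $-\frac12\log(1-\rho^2)$ and covariance at least $\rho\,e^{h(p)+h(q)-2h_0}$.
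\end{lemma}
\begin{IEEEproof}
Let $(N,N_s)$ be standard normal variables with correlation $s$ and joint density $\phi_s$. The coupling is $(\chi_p(N),\chi_q(N_\rho))$, where $\chi_p,\chi_q$ are the monotone maps sending $N$ to $p$ and $q$. They are strictly increasing, so they preserve the mutual information. The derivative in $s$ of the joint distribution function of $(N,N_s)$ is $\phi_s$. By Hoeffding's formula, the covariance is therefore
\[
\int_0^\rho\!\!\iint\phi_s\,d\chi_p\,d\chi_q\,ds\ge\int_0^\rho\E[\chi_p'(N)\chi_q'(N_s)]\,ds.
\]
Almost everywhere, $p(\chi_p)\chi_p'$ is the standard normal density. Hence $\E\log\chi_p'(N)=h(p)-h_0$, and likewise for $q$. Jensen's inequality concludes the proof.
\end{IEEEproof}

The next lemma is a stable entropy power inequality, obtained by the Wasserstein continuity idea of~\cite{PW}.

\begin{lemma}\label{epi}
On $\mathbb{R}^d$, $d\le2$, let $W(\cdot|x)=\mathcal{N}(|a(\omega)|Ox,\varsigma^2I)$, with $O$ orthogonal and $\varsigma^2=1-|a(\omega)|^2$. Let $(V,X,Y)$ satisfy $\E\|X\|^2\le C$, $h(X|V)\ge d(h_0-r)$, and $\E D(P_{Y|XV}\|W(\cdot|X))\le\delta$. Then
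\[
h(Y|V)\ge d(h_0-\ell(\omega,r))-\delta-C'\sqrt\delta,
\]
where $C'$ depends only on $C$ and $\max|a|$.
\end{lemma}
\begin{IEEEproof}
Let $Y^\circ$ be the output of $W$ for the input $X$, and let $p^\circ$ be its density given $V$. The conditional entropy power inequality gives $h(Y^\circ|V)\ge d(h_0-\ell(\omega,r))$. The function $\psi=-\log p^\circ-\frac d2\log2\pi\varsigma^2$ is nonnegative, and its Hessian is at most $I/\varsigma^2$. Hence $\|\nabla\psi\|^2\le2\psi/\varsigma^2$, and $\sqrt\psi$ is $(\sqrt2\varsigma)^{-1}$-Lipschitz. Talagrand's inequality~\cite{Tal}, applied given $(X,V)$, yields a coupling with $\E\|Y-Y^\circ\|^2\le2\varsigma^2\delta$. By the triangle inequality in $L^2$,
\[
\E\psi(Y)\ge\E\psi(Y^\circ)-2\sqrt{\delta\,\E\psi(Y^\circ)}.
\]
Here $\E\psi(Y^\circ)=I(X;Y^\circ|V)$ is bounded by the power constraint. Finally, $h(Y|V)\ge-\E\log p^\circ(Y)-\delta$ by data processing.
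\end{IEEEproof}

\subsection{Whitening}
Each terminal whitens its observation, so that $\X$ and $\Y$ are standard normal vectors under both hypotheses. Let $A$ and $B_\tau$ be the matrices $\E\Y\X^T$ under $P_n$ and $Q_{n,\tau}$. By the Cauchy--Schwarz inequality in frequency, their operator norms are at most $\max|a|$ and $\max|b|$.

Let $\mathsf{C}[k]$ be the circulant matrix with eigenvalues $k(\omega)$ at the Fourier frequencies $\omega\in\frac{2\pi}{n}\mathbb{Z}_n$. For matrices of bounded operator norm, write $\approx$ if their difference has Frobenius norm $o(\sqrt n)$, uniformly in $\tau$. A Toeplitz matrix with continuous symbol $k$ is $\approx\mathsf{C}[k]$, and $\approx$ is preserved by products and by continuous functions of symmetric matrices~\cite{Gray}. Moreover, a delay differs from a cyclic shift in only $\tau=o(n)$ rows. Therefore $A\approx\mathsf{C}[a]$, $B_\tau\approx\mathsf{C}[be^{-i\omega\tau}]$, and
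\[
G_\tau:=(I-B_\tau B_\tau^T)^{-1}B_\tau\approx G^\circ_\tau:=\mathsf{C}\Big[\frac{be^{-i\omega\tau}}{1-|b|^2}\Big].
\]
Let $\bar\varphi=\frac1\pi\int_0^\pi\varphi(g)d\omega$. Since $\varphi(g)=\frac{|b|^2}{1-|b|^2}+\frac12\log(1-|b|^2)$, the Gaussian density can be written as
\begin{align}
-\log Q_{n,\tau}(\x,\y)={}&n(2h_0+\bar\varphi)+o(n)\notag\\
&+\xi_\tau(\x)+\xi'_\tau(\y)-\y^TG_\tau\x.\label{density}
\end{align}
Here $\xi_\tau$ and $\xi'_\tau$ are quadratic forms of bounded operator norm, centered under the standard normal law, and the term $o(n)$ does not depend on $(\x,\y)$.

\subsection{Coding scheme}
Since $F$ is uniformly Lipschitz in $r$, it suffices to consider a positive step function $r(\omega)$ of mean $\bar r<R$. If $a$ and $b$ are constant, we take $r$ constant, by concavity. Let $0<\eta<R-\bar r$. Split $[0,\pi]$ into intervals on which $r=r_j$, $|g-g_j|\le\eta$ for a constant $g_j\ge0$, and $|a|$ varies by at most $\eta$. The subscript $j$ on a vector denotes its projection on the corresponding real Fourier subspace, of dimension $n_j$. Let $d_j=e^{-2r_j}$, and let $d_j'$ be the mean of $e^{-2\ell(\omega,r_j)}$ over interval $j$.

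Let $\widehat G_\tau$ be the real circulant matrix with the phases of $G_\tau^\circ$ and with modulus $g_j$ on interval $j$. Put $\Delta_\tau=G_\tau-\widehat G_\tau$ and $|\Delta|=(\Delta^T\Delta)^{1/2}$. For a codeword $\uu$, write $\z=\x-\uu$ and $\w=\y-A\uu$.

\textit{Encoder:} The encoder sends the index of its codeword if, for all $j$ and $\tau$, we have $\|\z_j\|^2\le(1+\eta)n_jd_j$ and
\[
|\xi_\tau(\x)|,\ \ |(A\uu)^TG_\tau\x|,\ \ \z^T|\Delta_\tau|\z\ \le2\eta n.
\]
If not, it sends a rejection message.

\textit{Decoder:} On receiving an index, the decoder accepts $H_0$ if, for all $j$ and $\tau$, we have $\|\w_j\|^2\le(1+\eta)n_jd'_j$ and
\[
|\xi'_\tau(\y)|,\ \ |\w^TG_\tau\uu|,\ \ \w^T|\Delta_\tau^T|\w\ \le2\eta n.
\]

\subsection{Error probability analysis}
\textit{Type-I error:} Take $\U\to\X\to\Y$ with $\X=\U+\Z$, where $\U$ and $\Z$ are independent Gaussian vectors with covariances $\mathsf{C}[1-e^{-2r}]$ and $\mathsf{C}[e^{-2r}]$, and $r$ is extended evenly. Then $\Y-A\U$ is independent of $\U$ and has covariance $I-A\,\mathsf{C}[1-e^{-2r}]A^T$. The squared norms have means $n_jd_j$ and $n_jd_j'+o(n)$. The two forms in $\Delta_\tau$ have means at most $\sqrt n\|\Delta_\tau\|_F\le\eta n+o(n)$. The other forms are centered, except for
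\[
\E(A\U)^TG_\tau\X=\sum_{\omega}\frac{\bar ab\,(1-e^{-2r})}{1-|b|^2}\,e^{-i\omega\tau}+o(n),
\]
where the sum is over the Fourier frequencies. If $a,b,r$ are constant, this sum is zero. If $\min\T\to\infty$, it is $o(n)$ uniformly in $\tau$. Indeed, the fraction is piecewise continuous, so it can be approximated in mean by a trigonometric polynomial, for which the sum vanishes when $n$ is large.

Each of the $O(n)$ checks thus concerns a Gaussian quadratic form of bounded operator norm and leaves a margin linear in $n$. It fails with uniformly exponentially small probability. Lemma~\ref{cover} gives $\alpha_n\to0$ with at most $e^{n(\bar r+\eta)}$ codewords.

\textit{Type-II error:} We have
\[
\y^TG_\tau\x=(A\uu)^TG_\tau\x+\w^TG_\tau\uu+\w^T\Delta_\tau\z+\w^T\widehat G_\tau\z
\]
and $2|\w^T\Delta_\tau\z|\le\z^T|\Delta_\tau|\z+\w^T|\Delta_\tau^T|\w$. By \eqref{density}, every accepted pair satisfies, for large $n$,
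\[
Q_{n,\tau}(\x,\y)\le\exp\{-n(2h_0+\bar\varphi-11\eta)+\w^T\widehat G_\tau\z\}.
\]
On subspace $j$, the matrix $\widehat G_\tau$ is $g_j$ times an orthogonal map. In $\mathbb{R}^k$, the integral of $e^{g\w^T\z}$ over $\|\z\|^2\le kd$, $\|\w\|^2\le kd'$ is at most
\[
\exp k\big\{2h_0+\tfrac12\log(dd')+\varphi(g\sqrt{dd'})\big\}.
\]
To see this, rescale to $d=d'=1$, and let $\rho$ attain $\varphi(g\sqrt{dd'})$. Multiply the integrand by $\exp\frac{2k-\|\z\|^2-\|\w\|^2}{2(1-\rho^2)}\ge1$ and integrate over $\mathbb{R}^{2k}$.

We apply this bound on each subspace and sum over the codewords. The factors $d_j^{n_j/2}$ cancel $e^{n\bar r}$, which gives
\[
-\tfrac1n\log\beta_n\ge\bar\varphi-\sum_j\frac{n_j}{n}\Big[\tfrac12\log d'_j+\varphi\big(g_j\sqrt{d_jd_j'}\big)\Big]-O(\eta).
\]
As $n\to\infty$ and then $\eta\to0$, this tends to $\frac1\pi\int_0^\pi F(\omega,r(\omega))d\omega$.

\subsection{Converse}
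We start again from \eqref{tilt} and \eqref{basic}. By \eqref{tilt}, the second-moment matrix of $(\X,\Y)$ under $\tP$ has bounded operator norm. In addition, a quadratic form of bounded operator norm that is centered under $P_n$ has mean $O(\sqrt n)$ under $\tP$. Let $P^\circ$ be the Gaussian law obtained from $P_n$ by replacing $A$ with $\mathsf{C}[a]$. The function $\log(P_n/P^\circ)$ is a constant $o(n)$ plus a quadratic form whose matrix is $\approx0$. Hence $D(\tP\|P^\circ)=o(n)$.

\textit{Rate allocations:} Split $\mathbb{R}^n$ into the real Fourier subspaces of the frequencies $\omega_k\in[0,\pi]$, of dimensions $n_k\in\{1,2\}$. Under $P^\circ$, the blocks $(\X_k,\Y_k)$ are independent, and each is linked by a channel $W_k$ as in Lemma~\ref{epi}. Let $V_k=(M,\X_{<k},\Y_{<k})$, and define
\begin{align*}
n_kr_k&=\E D(\tP_{\X_k|V_k}\|\mathcal{N}(0,I))+\tfrac12\big|\E\|\X_k\|^2-n_k\big|,\\
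\delta_k&=\E D(\tP_{\Y_k|\X_kV_k}\|W_k(\cdot|\X_k)).
\end{align*}
Then $h(\X_k|V_k)\ge n_k(h_0-r_k)$. The absolute values sum to $O(\sqrt n)$, since their sum is the mean of one centered quadratic form with suitable signs. The chain-rule arguments of \eqref{rate} and \eqref{markov} give
\[
\sum_kn_kr_k\le nR+o(n),\qquad\sum_k\delta_k=o(n).
\]
By Lemma~\ref{epi}, $h(\Y_k|V_k)\ge n_k(h_0-\ell(\omega_k,r_k))$ up to errors whose sum is $o(n)$. Define $r_k'$ in the same way from $V_k'=(M,\X_{>k},\Y_{>k})$. The same bounds hold for it.

\textit{Coupling:} Fix $\tau$. In each block, choose orthonormal coordinates for $\x$ and for $\y$ so that $\y^TG_\tau^\circ\x=\sum_ig_ix_iy_i$, where $g_i=g(\omega_k)$ in block $k$. List the coordinates block by block, and set
\[
u_i=h_0-h(X_i|M,X_{<i}),\quad v_i=h_0-h(Y_i|M,Y_{>i}).
\]
Build $\Pi_m$ by Lemma~\ref{coupling}, taking for $\pi_i$ the Gaussian copula coupling whose correlation $\rho_i$ attains $\varphi(g_ie^{-u_i-v_i})$. Then
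\[
\E h(\Pi_M)=\sum_i\big[2h_0-u_i-v_i+\tfrac12\log(1-\rho_i^2)\big].
\]
Under $\Pi_m$, the conditional mean of $X_i$ given $X_{<i}$ is independent of the conditional mean of $Y_i$ given $Y_{>i}$. By Lemma~\ref{copula} and Jensen's inequality, the mean of $\Y^TG_\tau^\circ\X$ under $\Pi_M$, averaged over $M$, is thus at least
\[
\Gamma_\tau+\sum_ig_i\rho_ie^{-u_i-v_i},\quad
\Gamma_\tau=\E\big[\E[\Y|M]^TG^\circ_\tau\,\E[\X|M]\big].
\]
The averaged coupling has the marginals of $\tP$. Hence, in \eqref{density}, the terms $\xi_\tau,\xi_\tau'$ and the replacement of $G_\tau$ by $G_\tau^\circ$ contribute $o(n)$. Also, $\sum_iu_i=nh_0-h(\X)+H(M)=H(M)+o(n)$. Therefore \eqref{basic} becomes
\begin{equation}
-\log\beta_n\le n\bar\varphi+\sum_i\big[v_i-\varphi(g_ie^{-u_i-v_i})\big]-\Gamma_\tau+o(n).\label{gconv}
\end{equation}

\textit{Single-letterization:} By \eqref{phi}, $s\mapsto\varphi(ge^s)$ is convex and nondecreasing. Thus $\Psi_k(u,v)=v-\varphi(g(\omega_k)e^{-u-v})$ is concave and nondecreasing in each variable. It is also uniformly Lipschitz for $u,v\ge0$. Since conditioning reduces entropy, the mean of $u_i$ over block $k$ is at most $r_k$. For the same reason, the mean of $v_i$ is at most $\ell(\omega_k,r'_k)$, up to errors whose sum is $o(n)$. The sum in \eqref{gconv} is then at most
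\[
\sum_kn_k\Psi_k\big(r_k,\ell(\omega_k,r_k')\big)+o(n).
\]
Listing the blocks in the reverse order gives the same bound with $r_k$ and $r_k'$ exchanged, and with the same $\Gamma_\tau$. Since $\ell$ is concave in $r$, each term is jointly concave in $(r_k,r'_k)$. The average of the two bounds yields
\begin{align*}
-\log\beta_n&\le\sum_kn_kF\Big(\omega_k,\frac{r_k+r_k'}2\Big)-\Gamma_\tau+o(n)\\
&\le n\Theta_G(R)-\Gamma_\tau+o(n).
\end{align*}
The last step uses that $F$ is Lipschitz in $r$ and continuous in $\omega$, uniformly in $r\ge0$.

\textit{Average over the delay:} Distinct cyclic shifts are orthogonal for the Frobenius inner product. The average of $G_\tau^\circ$ over $\T$ therefore has Frobenius norm at most $(\max g)\sqrt{n/|\T|}$. By the Cauchy--Schwarz inequality and \eqref{tilt},
\[
\Big|\frac1{|\T|}\sum_{\tau\in\T}\Gamma_\tau\Big|\le\frac{n\max g}{(1-\epsilon)\sqrt{|\T|}}=o(n).
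\]
This proves Theorem~\ref{th2}.

\section{Examples}\label{sec:examples}
\subsection{Product hypotheses}
We first compare \eqref{Theta} with known exponents. If $Q_{XY}=P_XP_Y$, the delay has no effect and $c(p,q)=D(q\|P_Y)$. Then $\Theta(R)$ is the maximum of $I(U;Y)$ under $I(U;X)\le R$, as in~\cite{AC}. If $P_{XY}=P_XP_Y$, then $K(U,U')$ does not depend on $U'$, and $\Theta(R)$ is Han's exponent, which is optimal for testing against dependence~\cite{WW}. The interaction between two test channels appears only when both laws are correlated.

\subsection{Binary sources}\label{sec:binary}
Let $P_{XY}(x,y)=(1+axy)/4$ and $Q_{XY}(x,y)=(1+bxy)/4$ on $\{-1,1\}^2$. The case $a=b$ describes a random spreading sequence observed through a binary symmetric channel. For weak correlations, the condition $\max\T/\min\T\to1$ can be removed.

\begin{Proposition}
There is a constant $\rho_0>0$ with the following property. Let $|a|,|b|\le\rho_0$ and $0<R<\log2$, and let $U^*$ be the binary symmetric test channel with $I(U^*;X)=R$. If $\T$ contains $L_n\to\infty$ consecutive integers, for instance if $\T=\llbracket1,L_n\rrbracket$, then $\theta_\epsilon(R)=K(U^*,U^*)$ for all $\epsilon\in(0,1)$.
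\end{Proposition}
\begin{IEEEproof}
By \eqref{sandwich}, it suffices to show that $\Theta(R)\le K(U^*,U^*)$. Let $b=\tanh\gamma$ and $\Lambda(u)=\sum_{k\ge1}u^k/(2k(2k-1))$, so that a binary law of mean $x$ has entropy $\log2-\Lambda(x^2)$. If $p$ and $q$ have means $x$ and $y$, then
\begin{equation}
c(p,q)=\Lambda(y^2)+\log\cosh\gamma-S(x,y),\label{cbin}
\end{equation}
where $S$ is the maximum of $\gamma\E XY-I(X;Y)$ over the couplings of $p$ and $q$. The maximizer has odds ratio $e^{4\gamma}$. Thus $\zeta=\partial S/\partial\gamma=\E XY$ solves
\[
2(\zeta-xy)=\tanh(2\gamma)\,(1+\zeta^2-x^2-y^2).
\]
For small $\gamma$, the root in $[-1,1]$ is analytic in $(\gamma,xy,x^2+y^2)$ and equals $xy+\gamma(1-x^2)(1-y^2)+O(\gamma^2)$. Integrating in $\gamma$ gives
\[
S=\gamma xy+\gamma^2\big[S_0(x^2,y^2)+xy\,S_1(x^2,y^2)\big],
\]
with $S_0(u,v)=\frac12(1-u)(1-v)+O(\gamma)$ and $S_1=O(\gamma)$ in $C^2([0,1]^2)$.

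In $K(U_j,U_{j+1})$, we have $x=\E[X|U_j]$ and $y=ax'$, where $x'=\E[X|U_{j+1}]$. The variables $x,x'$ are independent and centered. Let $u=x^2$ and $u'=x'^2$, and define $u_*$ by $\Lambda(u_*)=R$. For $k=0,1$, replace $S_k(u,a^2u')$ by
\[
S_k(u,a^2u_*)+S_k(u_*,a^2u')-S_k(u_*,a^2u_*).
\]
The error is $O(a^2|u-u_*||u'-u_*|)$. After this replacement, every term that contains the factor $xy$ has mean zero. With $j$ uniform, it follows that
\[
\E K(U_j,U_{j+1})\le\E\Phi(u)+O(a^2\gamma^2)\,\E(u-u_*)^2,
\]
where
\begin{align*}
\Phi(u)={}&\Lambda(a^2u)+\log\cosh\gamma-\gamma^2\big[S_0(u,a^2u_*)\\
&+S_0(u_*,a^2u)-S_0(u_*,a^2u_*)\big].
\end{align*}
We have $\Phi(u_*)=K(U^*,U^*)$. As $\rho_0\to0$, we also have $\Phi'=(\frac12+o(1))(a^2+\gamma^2)$ and $\Phi''=o(a^2+\gamma^2)$, uniformly in $u$ and $u_*$.

For $k\ge2$, $u^k$ exceeds its tangent at $u_*$ by at least $(k-1)u_*^{k-2}(u-u_*)^2$. Comparing the power series term by term gives
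\[
\Lambda(u)-\Lambda(u_*)\ge\Lambda'(u_*)\big[(u-u_*)+\tfrac16(u-u_*)^2\big].
\]
The rate constraint $\E\Lambda(u)\le R$ thus forces $\E(u-u_*)\le-\frac16\E(u-u_*)^2$. By Taylor's formula,
\[
\E K(U_j,U_{j+1})\le\Phi(u_*)-\big(\tfrac1{12}-o(1)\big)(a^2+\gamma^2)\E(u-u_*)^2,
\]
which is at most $\Phi(u_*)$ when $\rho_0$ is small.
\end{IEEEproof}

Strong correlations behave differently. Let $a=b\to1$ and $R=\frac12\log2$. By \eqref{cbin}, $K(U,U')=\gamma\,\E|x-x'|+O(1)$. Alternating between $U_1=X$ and a constant $U_2$ gives $\Theta(R)\ge\gamma-O(1)$. To first order, this is the exponent without any rate constraint. On the other hand, for i.i.d. $x,x'$ with quantile function $\chi$,
\[
\E|x-x'|=2\int_0^1(2s-1)\chi(s)\,ds\le\sqrt{\tfrac43\E x^2},
\]
and $\E x^2\le2I(U;X)$. Hence $\Theta_0(R)\le0.97\gamma+O(1)$, and the cycles in \eqref{Theta} cannot be replaced by time sharing.

\subsection{White Gaussian sources}
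Let $\Y$ be a white Gaussian signal $\X$ observed in white Gaussian noise, without delay under $H_0$ and with a delay under $H_1$. Then $a=b$ is constant, and $\mathsf{snr}=a^2/(1-a^2)$. For any delay sets with $|\T|\to\infty$, Theorem~\ref{th2} gives
\[
\theta_\epsilon(R)=\ell(R)+\varphi(g)-\varphi\big(ge^{-R-\ell(R)}\big).
\]
The term $\ell(R)$ is the exponent of testing against independence. The remainder is the gain from the correlation at the wrong lag. The exponent has slope $2\,\mathsf{snr}$ at $R=0$ and tends to $\mathsf{snr}$ as $R\to\infty$, whereas $\ell(R)$ tends to $\frac12\log(1+\mathsf{snr})$. By data processing, the binning term in the exponent of~\cite{SDM} never exceeds $R$. That exponent is therefore strictly suboptimal here at small rates when $\mathsf{snr}>\frac12$.

\section{Conclusion}
We determined the optimal DHT exponent against an uncertain sublinear delay in two settings: the finite model with growing windows of vanishing relative width, and the Gaussian model with growing sets of large delays. In both, quantization without binning is optimal and the strong converse holds. For general finite sources and wide windows, the gap between $\Theta_0$ and $\Theta$ remains, and it is at most a factor of two in rate. Closing this gap, treating a bounded number of delays, and allowing hidden Markov noise are left open.

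\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, 1986.
\bibitem{Han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, 1987.
\bibitem{SHA} H. Shimokawa, T. S. Han, and S. Amari, ``Error bound of hypothesis testing with data compression,'' in \emph{Proc. IEEE ISIT}, 1994.
\bibitem{KW} Y. Kochman and L. Wang, ``Improved random-binning exponent for distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{RW} M. S. Rahman and A. B. Wagner, ``On the optimality of binning for distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.
\bibitem{WW} H. Wu and S. Watanabe, ``Distributed hypothesis testing against dependence,'' arXiv:2608.24403, 2026.
\bibitem{SDM} I. Salihou Adamou, E. Dupraz, and T. Matsumoto, ``An information-spectrum approach to distributed hypothesis testing for general sources,'' arXiv:2305.06887, 2023.
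\bibitem{WL} A. Weiss and A. Lancho, ``Extremum-based joint compression and detection for distributed sensing,'' arXiv:2603.27733, 2026.
\bibitem{CFM} T. A. Courtade, M. Fathi, and D. Mikulincer, ``Stochastic proof of the sharp symmetrized Talagrand inequality,'' arXiv:2407.09465, 2024.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{IM} K. Iwata and J. Muramatsu, ``An information-spectrum approach to rate-distortion function with side information,'' \emph{IEICE Trans. Fundamentals}, vol.~E85-A, no.~6, 2002.
\bibitem{BG} S. Beigi and A. Gohari, ``Monotone measures for non-local correlations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.
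\bibitem{Fathi} M. Fathi, ``A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure,'' \emph{Electron. Commun. Probab.}, vol.~23, 2018.
\bibitem{NT} S. Nakamura and H. Tsuji, ``The functional volume product under heat flow,'' arXiv preprint, 2024.
\bibitem{CFL} D. Cordero-Erausquin, M. Fradelizi, and D. Langharst, ``On a Santal\'o point for Nakamura--Tsuji's Laplace transform inequality,'' arXiv preprint, 2024.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{Gray} R. M. Gray, ``Toeplitz and circulant matrices: A review,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~2, no.~3, 2006.
\end{thebibliography}

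\end{document}
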